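\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,enumerate}
\usepackage[bookmarks=true]{hyperref}

\newcommand\R{{\mathbf{R}}}
\newcommand\C{{\mathbf{C}}}
\newcommand\Z{{\mathbf{Z}}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\eps{\varepsilon}
\newcommand\GL{\mathrm{GL}}
\newcommand\End{\operatorname{End}}
\newcommand\CF{{\mathcal F}}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{corollary}[subsection]{Corollary}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{claim}[subsection]{Claim}
\newtheorem{fact}[subsection]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[subsection]{Definition}
\newtheorem{example}[subsection]{Example}

\title[Matrix products on algebraic sets]{Anti-concentration of inhomogeneous matrix products on algebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
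We prove Erd\H{o}s-Littlewood-Offord bounds of optimal order for the probability that a product of $n$ independent, two-valued, invertible complex matrices of fixed size satisfies polynomial equations of fixed degree. Assume that, for each factor, the eigenvalues of the ratio of its two values generate a torsion-free group. Then for every $m$, all but $O(m^{-1/2})$ of this probability comes from assignments of at most $m$ factors that force the equations to hold. For a semialgebraic set with no exponential arc we only need the ratios to have order at least $s$, and the probability is $O(\max\{s^{-1},n^{-1/2}\})$. This proves the strongest form of a conjecture of Spink for semialgebraic subsets of linear groups. We also show that this form fails for general definable sets.
\end{abstract}

\maketitle

\section{Introduction}\label{section:intro}

Let $g_1,g_1',\dots,g_n,g_n'$ be elements of $\GL_d(\C)$, and let $\xi$ be uniform on $\{0,1\}^n$. Put $X_i=g_i$ if $\xi_i=0$ and $X_i=g_i'$ if $\xi_i=1$. We study the inhomogeneous random walk
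$$X=X(\xi):=X_1\cdots X_n,$$
and we call the matrices $g_i'g_i^{-1}$ its {\it ratios}.

When the $X_i$ are translations of $\C$, a theorem of Erd\H{o}s \cite{E}, which sharpens one of Littlewood and Offord, bounds the atoms of $X$ by $O(n^{-1/2})$ if no ratio is trivial. Tiep and Vu \cite{TV} found the matrix version. They state it for $g_i'=g_i^{-1}$.

\begin{theorem}[forward Erd\H{o}s-Littlewood-Offord for points]\label{theorem:TV}
If $g_i'=g_i^{-1}$ and each $g_i$ has order at least $s$, then $\P(X=g)=O(\max\{s^{-1},n^{-1/2}\})$ for every $g$.
\end{theorem}

Nguyen \cite{Ng} approached such bounds in general groups through approximate groups, and Ju\v{s}kevi\v{c}ius and \v{S}emetulskis \cite{JS} obtained the optimal ones.

In the scalar case, an atom is the same thing as a linear equation. For matrices this is far from true, and the events that one meets are usually equations: an entry vanishes, the trace takes a given value, two eigenvalues coincide. For example, in the Anderson-Bernoulli model considered in \cite{Ng}, a given energy is an eigenvalue exactly when one entry of a product of transfer matrices vanishes. So we ask for a bound on $\P(X\in V)$, where $V$ is an algebraic set.

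For sums of vectors, this question was raised by Fox, Kwan and Spink \cite{FKS}, and the optimal order was found by Grebennikov and Kwan \cite{GK}. For polynomials of bounded degree in $\xi$, it is due to Kwan and Sauermann \cite{KS} in degree two and to Grebennikov \cite{G} in general. These results do not apply here, since an entry of $X$ can have degree $n$ in $\xi$. At the opposite extreme, Becker and Breuillard \cite{BB} prove uniform exponential bounds for non-degenerate walks on semisimple groups. For general non-commuting steps, the best result that we know is due to Spink \cite{Sp}. Under the assumptions of Theorem \ref{theorem:TV}, he shows that a definable set $S$ without arbitrarily long progressions $\{h,gh,\dots,g^{l}h\}$ satisfies
\begin{equation}\label{eqn:spink}
\P(X\in S)=O_S\Big(\max\{s^{-1},n^{-1/2}\}^{1/2^{\dim S}}\Big).
\end{equation}

\subsection{Results for algebraic sets}
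Some condition on torsion is needed. Let $\zeta$ be a root of unity of prime order $s$, let $g_i=1$ and $g_i'=\operatorname{diag}(2,2\zeta)$. The two diagonal entries of $X$ are equal if and only if $s$ divides $\sum\xi_i$. This has probability about $1/s$ for large $n$, although the ratios have infinite order.

\begin{definition}[neat matrices]
An invertible matrix is {\it $s$-neat} if the multiplicative group generated by its eigenvalues has no element of order $r$ with $1<r<s$. Following Borel, it is {\it neat} if this holds with $s=\infty$.
\end{definition}

Unipotent matrices, matrices with positive eigenvalues, and elements of principal congruence subgroups of $\GL_d(\Z)$ of odd prime level are neat. A {\it subcube of codimension $m$} is a subset of $\{0,1\}^n$ obtained by fixing $m$ coordinates. Our main result is the following.

\begin{theorem}[Erd\H{o}s-Littlewood-Offord for varieties]\label{theorem:variety}
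Let $V\subset \GL_d(\C)$ be the common zero set of some polynomials of degree at most $k$ in the entries, and let $Z=\{\xi: X(\xi)\in V\}$. Assume that every ratio is $s$-neat. Then for every integer $1\le m\le s^2$ there is a set $Z'\subset Z$, which is a disjoint union of subcubes of codimension at most $m$, such that
$$\P(\xi\in Z\setminus Z')\le \frac{C_{d,k}}{\sqrt m}.$$
\end{theorem}

Nothing is assumed about the group generated by the steps, or about the cosets contained in $V$.

\begin{corollary}\label{cor:variety}
Under the assumptions of Theorem \ref{theorem:variety}, the following hold for all $m\ge1$.
\begin{enumerate}[(i)]
\item If one cannot force $X\in V$ by fixing at most $m$ of the $X_i$, then
$$\P(X\in V)=O_{d,k}(\max\{s^{-1},m^{-1/2}\}).$$
\item If the ratios are neat, then $O_{d,k}(\sqrt n\,2^n)$ edges of the cube join $Z$ to its complement.
\item Let $g_i=1$, and let the $g_i'$ be neat elements of an algebraic group $\mathbf G\not\subset V$. If there are $m$ disjoint intervals of indices, on each of which the $g_i'$ generate a Zariski dense subgroup of $\mathbf G$, then $\P(X\in V)=O_{d,k}(m^{-1/2})$.
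\end{enumerate}
\end{corollary}

Both terms in (i) are needed, as the example above and the simple random walk show. When the $X_i$ are translations, (i) recovers \cite[Theorem 1.1(1)]{GK}. When all ratios equal one neat matrix $a$ and the $g_i$ are powers of $a$, it implies that a non-zero sequence $(u^Ta^tv)_{t\in\Z}$ has $O_d(1)$ zeros. This is a case of Schmidt's uniform Skolem-Mahler-Lech theorem \cite{Sch}, which is one of our inputs.

Our second result removes neatness for the sets considered by Spink. An {\it exponential arc} is a set $\{e^{tY}g:0\le t\le1\}$, where $Y$ is a non-zero matrix. Since $\GL_d(\C)\subset\GL_{2d}(\R)$, we lose nothing by working over $\R$.

\begin{theorem}[Erd\H{o}s-Littlewood-Offord for sets without arcs]\label{theorem:arc}
Let $g_i,g_i'\in\GL_d(\R)$ and $S\subset\GL_d(\R)$.
\begin{enumerate}[(i)]
\item Assume that $S$ is semialgebraic and contains no exponential arc, and that every ratio has order at least $s$. Then
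$$\P(X\in S)\le C\max\Big\{\frac1s,\frac1{\sqrt n}\Big\},$$
where $C$ depends only on $d$ and on the number and degrees of the polynomials defining $S$.
\item Assume that $S$ is definable in an o-minimal expansion of the real field and does not contain arbitrarily long progressions. If every ratio is non-trivial and has only positive real eigenvalues, then $\P(X\in S)=O_S(n^{-1/2})$.
\end{enumerate}
\end{theorem}

Spink conjectured that the exponent $1/2^{\dim S}$ in \eqref{eqn:spink} can be replaced by $1$ \cite[Conjecture 2.5(d)]{Sp}. An exponential arc contains arbitrarily long progressions, so part (i) proves this for all semialgebraic subsets of linear groups. Its case of translations is \cite[Theorem 1.8]{GK}. For general definable sets the conjecture is false, even with exponent $1-o(1)$. In particular the condition on eigenvalues in part (ii) cannot be replaced by infinite order.

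\begin{example}
The set $S=\{\exp(\theta^2+2\pi i\theta):0\le\theta\le1/4\}\subset\C^\times$ is definable in $\R_{an}$, and by strict convexity it contains no progression of length three. Let $q$ be large and even, and put
$$h=\exp(q^{-3}+2\pi i/q),\qquad x=\exp(q^{-4}/4+\pi i/q^2).$$
For $0\le j\le q/5$, the point $xh^{qj^2+j}$ lies in $S$, with $\theta=j/q+1/(2q^2)$. Take one step $x^{\pm1}$ and $n-1=q^6$ steps $h^{\pm1/2}$. All of these have infinite order. Each of the above points has probability $\gg q^{-3}$, so $\P(X\in S)\gg n^{-1/3}$.
\end{example}

\subsection{Method of proof}
Moving the $g_i$ to the right, we can write $X=Wg_1\cdots g_n$, where
$$W=a_1^{\xi_1}\cdots a_n^{\xi_n}$$
and $a_i$ is conjugate to the $i$-th ratio. We work with $W$ from now on, and we let $\Gamma$ be the group generated by the $a_i$.

As in \cite{Ng}, we derive the forward bounds from an inverse theorem for polynomially concentrated walks. By a {\it line} we mean a set of one of the following two forms, where $x,h\in\Gamma$:
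\begin{itemize}
\item $\{xh^t:t\in\Z\}$, with $h\neq1$ unipotent;
\item $\{xh^t:t\in\Z,\ 0\le t<\sqrt n\}$, with $h$ conjugate in $\Gamma$ to some $a_i$.
\end{itemize}

\begin{theorem}[inverse theorem]\label{theorem:inverse}
For all $d,A\ge1$ there exists $c>0$ with the following property. Assume that $a_1,\dots,a_n\in\GL_d(\C)$ have order at least $\sqrt n$, and that $B\subset\Gamma$ satisfies
$$|B|\le n^A\quad\mbox{and}\quad\P(W\in B)\ge1-c.$$
Then $B$ contains at least $c\sqrt n$ points of some line.
\end{theorem}

It is essential here to lose no factor $n^{o(1)}$. The proof has three steps.
\begin{enumerate}
\item We replace $W$ by a product of $L$ random powers, whose exponents are uniform on intervals of length about $\sqrt{n/L}$.
\item We show that either a positive proportion of these factors commute after passing to small powers, or commutators produce a long unipotent line.
\item In the commuting case we recover the missing factor $\sqrt L$.
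\end{enumerate}

The second step adapts the scheme of \cite[Section 2]{Ng}: a nested choice of intervals, followed by the asymmetric Balog-Szemer\'edi-Gowers theorem and a theorem of Breuillard, Green and Tao.\footnote{We do not use the inverse theorem of \cite{Ng}, because the bound $n^{-1+\delta}$ for distinct $a_i$, which is deduced from it there, fails in general. For the distinct reflections $a_i(z)=2i-z$ of $\Z$, the translation part of $W$ is governed by a simple random walk, so $W$ has atoms of size $\gg n^{-1/2}$.}

The split into a concentrated case and a spread-out case also appears in \cite{FKS,GK}, where the two cases are handled by counting lattice points and by decoupling. We use Theorem \ref{theorem:inverse} and the paths of low crossing number of Chazelle and Welzl \cite{CW}. In both cases we obtain a random perturbation of $W$ which is non-trivial with probability $\gg1$, but which any given equation detects with probability $O(n^{-1/2})$. The forward theorems follow by iterating this perturbation.

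{\bf Notation.} We write $Y\ll Y'$ or $Y=O(Y')$ if $|Y|\le CY'$, where $C$ depends only on the fixed parameters of the statement being proved. We write $Y\asymp Y'$ if $Y\ll Y'\ll Y$. For a set $J$ of indices, $W_J$ is the ordered product of the factors indexed by $J$, and $\mu_J$ is its law. A {\it translate} of $B$ is a set $xBy$. Two remarks will be used without comment. If $\P(W\in B)\ge1-\delta$ and $J$ is an interval, then $\mu_J$ gives mass at least $1-\delta$ to a translate of $B$ by elements of $\Gamma$. If some factors of a product are frozen, they can be moved to the right at the cost of conjugating the others.

Theorem \ref{theorem:inverse} is proved in Sections \ref{section:1}, \ref{section:2} and \ref{section:3}. The perturbation is constructed in Section \ref{section:perturb}. We prove Theorem \ref{theorem:arc} in Section \ref{section:arc}, and Theorem \ref{theorem:variety} with its corollary in Section \ref{section:variety}.

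\section{Proof of Theorem \ref{theorem:inverse}: first step}\label{section:1}

The goal of this section is Lemma \ref{lemma:powers}. We begin with two facts from linear algebra that are used throughout.

\begin{fact}\label{fact:power}
Let $a$ be invertible. If no quotient of two distinct eigenvalues of $a$ is an $e$-th root of unity, then $a$ and $a^{-1}$ are polynomials in $a^e$.
\end{fact}

Indeed, $z\mapsto z^e$ is injective on the spectrum and has non-zero derivative there, so Hermite interpolation applies. The next fact is a form of escape from subvarieties. Similar chain arguments appear in \cite{EMO,AGKS}.

\begin{fact}\label{fact:escape}
Let $E$ be a real or complex vector space of dimension $D$, and let $v\in E$.
\begin{enumerate}[(i)]
\item Let $a_i\in\GL(E)$ and let $U$ be a subspace. If $\P(Wv\notin U)>0$, then $\P(Wv\notin U)\ge2^{-D}$.
\item If $A_1,\dots,A_D\subset\GL(E)$ all contain the identity, then the span of $A_1\cdots A_Dv$ has a subspace which contains $v$ and is invariant under one of the $A_j$.
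\end{enumerate}
\end{fact}

\begin{proof}
For (i), put $U_0=U$ and $U_i=U_{i-1}\cap a_i^{-1}U_{i-1}$. The assumption says that $v\notin U_n$. If $y\notin U_i$, then one of $y,a_iy$ lies outside $U_{i-1}$. If moreover $U_i=U_{i-1}$, then both do. There are at most $D$ indices with $U_i\ne U_{i-1}$, so (i) follows by exposing $\xi_n,\dots,\xi_1$ in turn.

For (ii), we may assume $v\neq0$. The spans of $A_{j+1}\cdots A_Dv$ for $0\le j\le D$ form a chain of $D+1$ non-zero subspaces, so two consecutive ones coincide.
\end{proof}

Theorem \ref{theorem:inverse} is trivial for bounded $n$, so let $n$ be large. For a finitely supported probability measure $\mu$ on a group, set
$$\Phi(\mu):=\sum_x\mu(x)^p,\qquad p:=1+\frac1{\log n}.$$
Then $\Phi\le1$, and by convexity $\Phi$ does not increase under convolution on either side. Put $\kappa:=e^{-A}/8$. By H\"older's inequality,
\begin{equation}\label{eqn:Phi}
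\Phi(\mu)\ge2\kappa\quad\mbox{if $\mu$ gives mass at least $1/2$ to a set of size at most $n^A$.}
\end{equation}

\begin{claim}\label{claim:factor}
Assume that $\Phi(\mu)\ge2\kappa$, and let $\Delta=\Phi(\mu)-\Phi(\mu*\frac12(\delta_1+\delta_a))$. Let $N\ge1$ be an integer with $32N^2\Delta\log n\le\kappa^2$, and let $u$ be the law of $a^T$, where $T$ is uniform on $\{0,\dots,N-1\}$. Then there are probability measures $\nu,\nu'$ such that
$$\mu=\kappa\,\nu*u+(1-\kappa)\nu'.$$
\end{claim}

\begin{proof}
For $y\ge z\ge0$ with $y>0$ we have
$$\frac{y^p+z^p}2-\Big(\frac{y+z}2\Big)^p\ge\frac{p(p-1)}8y^{p-2}(y-z)^2,\qquad y^p-z^p\le py^{p-1}(y-z).$$
Put $f=\mu^p\le\mu$. Apply these inequalities to the larger and the smaller of $\mu(x),\mu(xa)$, and use Cauchy-Schwarz. This gives
$$\sum_x|f(x)-f(xa)|\le(32\Delta\log n)^{1/2}\le\kappa/N.$$
Hence $\nu_0(x):=\min_{0\le t<N}f(xa^t)$ has total mass at least $\Phi(\mu)-\kappa\ge\kappa$. Also $\nu_0*u\le f\le\mu$. We let $\nu$ be the normalization of $\nu_0$.
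\end{proof}

Put $\eps:=1/(100d)$. We call a matrix {\it reduced} if no quotient of two distinct eigenvalues is a root of unity of order at most $n^\eps$. If a matrix is not reduced, then one of its powers with exponent at most $n^\eps$ has fewer distinct eigenvalues. So every $a\in\GL_d(\C)$ has a reduced power $a^q$ with $1\le q\le n^{1/100}$.

\begin{lemma}\label{lemma:powers}
Assume that $|B|\le n^A$ and $\P(W\in B)\ge1-\delta$, where $0<\delta\le1/2$. Then there are $L\gg n^{1/10}$, conjugates $b_1,\dots,b_L$ in $\Gamma$ of some of the $a_i$, an element $w\in\Gamma$, and positive integers $q_j,N_j$ with the following properties.
\begin{enumerate}[(i)]
\item Each $b_j^{q_j}$ is reduced, $N_j$ is a power of two in $[n^{1/3},n]$, and $q_jN_j\asymp\sqrt{n/L}$.
\item If the $T_j$ are independent and uniform on $\{0,\dots,q_jN_j-1\}$, then
$$\P(b_1^{T_1}\cdots b_L^{T_L}w\in B)\ge1-2\delta.$$
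\end{enumerate}
\end{lemma}

\begin{proof}
Let $n'$ be the largest power of two not exceeding $n$. For $l$ a power of two, let $\phi(l)$ be the average of $\Phi(\mu_J)$ over the dyadic intervals $J\subset[1,n']$ of length $l$. As $\phi$ is non-increasing with values in $[0,1]$, there is $l\in[n^{0.8},n^{0.9}]$ with $\phi(l)-\phi(2l)\ll1/\log n$.

By Markov's inequality, at least half of the dyadic intervals $J$ of length $2l$ satisfy $\Phi(\mu_{J'})-\Phi(\mu_J)\ll1/\log n$, where $J'$ is the left half of $J$. The right half of each such $J$ contains an index $i$ with
$$\Phi(\mu_{J\cap[1,i-1]})-\Phi(\mu_{J\cap[1,i]})\ll\frac1{l\log n}.$$
By \eqref{eqn:Phi}, Claim \ref{claim:factor} applies to $\mu_{J\cap[1,i-1]}$ and $a_i$ with any length up to some $N_0\asymp\sqrt l$. Choose $q\le n^{1/100}$ such that $a_i^q$ is reduced, and use the length $qN\in(N_0/2,N_0]$ with $N$ a power of two. Then $N\ge n^{1/3}$.

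We can therefore sample $W_J$ by first tossing a coin which shows heads with probability $\kappa$. On heads, $W_J=xa_i^Ty$, where $x,y\in\Gamma$ and $T$ are independent, and $T$ is uniform on $\{0,\dots,qN-1\}$. Do this independently for all such $J$. With probability $1-o(1)$ the number $L$ of heads satisfies $L\asymp n/l$. By Markov's inequality we can freeze everything except the variables $T$, so that $L\asymp n/l$ and the conditional probability of $W\notin B$ is at most $2\delta$.
\end{proof}

\section{Proof of Theorem \ref{theorem:inverse}: second step}\label{section:2}

We use three known results. Recall that a {\it $K$-approximate group} is a finite symmetric set $\Lambda\ni1$ such that $\Lambda^2$ is covered by $K$ left translates of $\Lambda$. It satisfies $|\Lambda^j|\le K^{j-1}|\Lambda|$. Let $K\ge2$.

\begin{itemize}
\item (Tao \cite[Theorems 5.2 and 4.6]{T}) Let $P,P',B$ be subsets of a group, each of size at most $K\beta$. Assume that $xy\in B$ for at least $\beta^2/K$ pairs $(x,y)\in P\times P'$. Then there is a $K^{O(1)}$-approximate group of size at most $K^{O(1)}\beta$, one of whose left translates contains at least $K^{-O(1)}\beta$ points of $P$.
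\item (Breuillard, Green and Tao \cite[Theorem 2.5]{BGT}) Every $K$-approximate group $\Lambda_0\subset\GL_d(\C)$ is covered by $K^{O_d(1)}$ left translates of a $K^{O_d(1)}$-approximate group $\Lambda$, where $|\Lambda|\le K^{O_d(1)}|\Lambda_0|$ and $\langle\Lambda\rangle$ is nilpotent of class at most $d$.
\item (Mal'cev, see \cite[Theorem 3.6]{We}) Every solvable subgroup of $\GL_d(\C)$ has a triangularizable subgroup of index $O_d(1)$.
\end{itemize}

\begin{lemma}\label{lemma:dichotomy}
For all $d,A$ there is $\delta_0>0$ such that the following holds for large $n$ and $L$. Let $c_1,\dots,c_L\in\Gamma$ be reduced. Let the $Q_j$ be independent and uniform on $\{0,\dots,N_j-1\}$, where each $N_j\in[n^{1/3},n]$ is a power of two. Assume that $B\subset\Gamma$, $|B|\le n^A$, and
$$\P(c_1^{Q_1}\cdots c_L^{Q_L}\in B)\ge1-\delta_0.$$
Then either there is an interval of $\gg L$ indices on which the $c_j$ commute pairwise, or $B$ contains at least $\sqrt n$ points of a unipotent line.
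\end{lemma}

\begin{proof}
Put $K=n^\tau$, where $\tau>0$ is small in terms of $d$. In this proof the exponents in $K^{O(1)}$ and $\Lambda^{O(1)}$ depend only on $d$. All other constants are absorbed into $K$. Set
$$\gamma=2^{-d^2}/10,\quad r=\lceil A/\tau\rceil+1,\quad\delta_r=1/2,\quad\delta_l=\gamma\delta_{l+1}^2/8\quad(0\le l<r).$$

{\it Choosing an interval.} Divide $[1,L]$ repeatedly into three nearly equal intervals, down to depth $r$. For an interval $J$ of depth $l$, let $\beta(J)$ be the least size of a set which contains $\prod_{j\in J}c_j^{Q_j}$ with probability at least $1-\delta_l$. Start at $[1,L]$, where $\beta\le n^A$, and pass to a child as long as this decreases $\beta$ by a factor larger than $K$. Since $K^r>n^A$, we stop at some $J$ of depth $l<r$.

Write $\beta=\beta(J)$ and $\delta=\delta_{l+1}$. Let $Y,M,Y'$ be the products over the three children $J_1,J_2,J_3$ of $J$. Intersecting an optimal set with a translate of $B$, we obtain a subset $B'$ of that translate with
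$$|B'|\le\beta,\qquad\P(YMY'\notin B')\le2\delta_l=\gamma\delta^2/4.$$

{\it Finding an approximate group.} Call a value of $Y$ or $Y'$ {\it light} if its probability is at most $K/\beta$. Fewer than $\beta/K\le\beta(J_1)$ values of $Y$ are not light. Hence $Y$ is light with probability at least $\delta$, and the same holds for $Y'$. Call a value $y$ of $Y$ {\it typical} if $\P(yMY'\notin B')\le\gamma$. Then $Y$ is typical with probability at least $1-\delta^2/4$. So there is a value $w$ of $M$ such that
$$\P(Y\mbox{ is light and typical},\ Y'\mbox{ is light},\ YwY'\in B')\ge\delta^2/2.$$
As $|B'|\le\beta$, the values of $Y$ of probability less than $\delta^2/(8\beta)$ contribute at most $\delta^2/8$ here, and likewise for $Y'$. Discard them. Let $P$ be the set of remaining light typical values of $Y$, and let $P'$ be the set of remaining light values of $Y'$. Both sets have size at most $8\beta/\delta^2$, and at least $\delta^2\beta^2/(4K^2)$ pairs in $P\times wP'$ have their product in $B'$.

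By the first two results quoted above, there are a $K^{O(1)}$-approximate group $\Lambda$, which generates a nilpotent group of class at most $d$, and a set $P_1\subset P$ such that
$$P_1\subset x_0\Lambda\ \mbox{ for some }x_0,\qquad|P_1|\ge K^{-O(1)}\beta,\qquad|\Lambda|\le K^{O(1)}\beta.$$

{\it Placing powers in $\Lambda^4$.} Let $\Omega=\{z:|P_1z\cap B'|\ge|P_1|/2\}$. The points of $P_1$ are typical, so $\P(MY'\notin\Omega)\le2\gamma$. A maximal family of disjoint sets $P_1z_i$ with $z_i\in\Omega$ has at most $2\beta/|P_1|\le K^{O(1)}$ members. By maximality, $\Omega$ is covered by the sets $P_1^{-1}P_1z_i\subset\Lambda^2z_i$.

For $j\in J_2$, let $M_j$ be the product of the factors of $M$ that precede the $j$-th one, and put $f_j=M_jc_jM_j^{-1}$. Then $MY'=f_j^{Q_j}z$, where the pair $(f_j,z)$ is independent of $Q_j$. With probability at least $1-4\gamma$, we have $f_j^tz\in\Omega$ for at least half of the integers $0\le t<N_j$. In that case at least $K^{-O(1)}N_j$ of these points lie in one set $\Lambda^2z_i$. Taking quotients, we get
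\begin{equation}\label{eqn:rich}
\#\{0\le t<N_j:f_j^t\in\Lambda^4\}\ge K^{-O(1)}N_j.
\end{equation}

If the $c_j$ with $j\in J_2$ commute pairwise, we are done. Assume that $c_i$ and $c_j$ do not commute, where $i<j$ lie in $J_2$. The matrices $f_i,f_j$ commute if and only if the conjugate of $c_j$ by $c_i^{Q_i}\cdots c_{j-1}^{Q_{j-1}}$ lies in the centralizer of $c_i$. This fails when all the exponents vanish. Write the exponents in binary, and apply Fact \ref{fact:escape}(i) to the conjugation action on $d\times d$ matrices. We find that $f_i,f_j$ fail to commute with probability at least $2^{-d^2}>8\gamma$. So we can fix an outcome in which they do not commute and both satisfy \eqref{eqn:rich}.

{\it Taking commutators.} By \eqref{eqn:rich}, the subgroup $\{t:f_j^t\in\langle\Lambda\rangle\}$ of $\Z$ has index at most $K^{O(1)}$, and the same holds for $f_i$. By Mal'cev's theorem there is $1\le e\le K^{O(1)}$ such that $f=f_i^e$ and $f'=f_j^e$ lie in a triangularizable subgroup of $\langle\Lambda\rangle$. For small $\tau$ we have $e\le n^\eps$. As $f_i$ and $f_j$ are reduced, Fact \ref{fact:power} shows that $f$ and $f'$ do not commute. Restrict \eqref{eqn:rich} to a popular residue class modulo $e$ and take differences. This shows that $f^t\in\Lambda^8$ for at least $K^{-O(1)}n^{1/3}$ integers $t\in[1,n]$, and likewise for $f'$.

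Let $\sigma\in[2,d]$ be the nilpotency class of $\langle f,f'\rangle$. Some iterated commutator $h=[x_1,\dots,x_\sigma]$ with entries in $\{f,f'\}$ is non-trivial. It lies in $\Gamma$, and it is unipotent because the group is triangularizable. Commutators of the top length are multilinear, so
$$[x_1^{t_1},\dots,x_\sigma^{t_\sigma}]=h^{t_1\cdots t_\sigma}.$$
Vary $t_1$ and $t_2$. By the divisor bound, we obtain a set $H\subset\langle h\rangle\cap\Lambda^{O(1)}$ with $|H|\ge K^{-O(1)}n^{2/3-o(1)}$.

The set $P_1$ meets at most $|P_1H|/|H|\le K^{O(1)}\beta/|H|$ left cosets of $\langle h\rangle$. Take any $z\in\Omega$. At least half of $P_1$ lies in $B'z^{-1}$, so one of these cosets contains at least $K^{-O(1)}|H|\ge\sqrt n$ points of $B'z^{-1}$, provided that $\tau$ is small. A translate of a unipotent line by elements of $\Gamma$ is again a unipotent line, and the lemma follows.
\end{proof}

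\section{Proof of Theorem \ref{theorem:inverse}: third step}\label{section:3}

\begin{lemma}\label{lemma:abelian}
Let $e_1,\dots,e_L$ commute pairwise, and let $Y=e_1^{\xi_1}\cdots e_L^{\xi_L}$. Assume that $\P(Y\in B)\ge1/2$ and $|B|\le L^A$, where $L$ is large in terms of $A$. Then for at least half of the indices $j$,
$$\P(Ye_j^t\in B)\ge1/4\quad\mbox{for all integers }0\le t\le c_A\sqrt L,$$
where $c_A>0$ depends only on $A$.
\end{lemma}

\begin{proof}
Define $\Phi$ with $L$ in place of $n$. By commutativity, \eqref{eqn:Phi} applies to the law $\mu_I$ of the product over any set $I$ of indices. Let $\psi(l)$ be the average of $\Phi(\mu_I)$ over the sets $I$ of size $l$. It is non-increasing, so there is $l\in[L^{1/4},L^{1/2}]$ with $\psi(l)-\psi(l+1)\ll1/(l\log L)$. Hence, for at least half of the $j$, the bound
\begin{equation}\label{eqn:drop}
\Phi(\mu_I)-\Phi(\mu_{I\cup\{j\}})\ll\frac1{l\log L}
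\end{equation}
holds on average over the $l$-sets $I\not\ni j$.

Fix such a $j$. Choosing $\lfloor(L-1)/l\rfloor$ disjoint $l$-sets at random, we find $\gg L/l$ disjoint sets $I$ that satisfy \eqref{eqn:drop}. Apply Claim \ref{claim:factor} to each of them, with $a=e_j$ and a common length $N\asymp\sqrt l$, and toss coins as before. Given the coins, $Y$ has the law of $Y'e_j^T$. Here $T$ is independent of $Y'$, and is a sum of $r$ independent uniform variables on $\{0,\dots,N-1\}$, where $r$ is the number of heads.

With probability $1-o(1)$ we have $r\gg L/l$. The law of $T$ is log-concave, and its largest atom is then $O(1/(N\sqrt r))=O(L^{-1/2})$ (see \cite{MR}). For a unimodal law on $\Z$, the total variation distance between $T$ and $T+1$ equals the largest atom. Therefore $\P(Ye_j^t\in B)\ge1/2-o(1)-O(t/\sqrt L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:inverse}]
Apply Lemma \ref{lemma:powers} with $\delta=\min\{\delta_0/4,1/16\}$. Write $T_j=R_j+q_jQ_j$, where $0\le R_j<q_j$ and $0\le Q_j<N_j$, and condition on $R=(R_j)$. The product becomes $c_1^{Q_1}\cdots c_L^{Q_L}w'$, where $c_j$ is conjugate to $b_j^{q_j}$. This identity holds for all integers $Q_j$. With probability at least $1/2$ over $R$, the product lies in $B$ with conditional probability at least $1-4\delta$, so Lemma \ref{lemma:dichotomy} applies. If it gives a unipotent line for one such $R$, we are done.

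Otherwise, for each such $R$ there is an interval $J$ of length $\gg L$ on which the $c_j$ commute. Condition further on all the binary digits of the $Q_j$, except for the top digit of $Q_j$ for each $j\in J$. With probability at least $1/2$, the conditional probability of lying in $B$ is still at least $1/2$. We have $|B|\le|J|^{11A}$, so Lemma \ref{lemma:abelian} then applies to the elements $e_j=c_j^{N_j/2}$, $j\in J$.

Multiplying by $e_j^t$ amounts to adding $tq_jN_j/2$ to $T_j$. Let $t$ be independent and uniform on the integers of $[0,c'\sqrt L]$, where $c'>0$ is small. Averaging over the conditioning and over $j$, we find an index $j$ such that
$$\P\big(b_1^{T_1}\cdots b_j^{T_j+tq_jN_j/2}\cdots b_L^{T_L}w\in B\big)\gg1.$$
Freeze the $T_i$ with $i\ne j$ so that this remains true. Since $q_jN_j\asymp\sqrt{n/L}$, the exponent of $b_j$ takes values in $[0,O(\sqrt n)]$, and its atoms are $O(n^{-1/2})$. Hence there are $x,y\in\Gamma$ such that $xb_j^uy\in B$ for $\gg\sqrt n$ integers $u$ in some interval $[u_0,u_0+\sqrt n)$ with $u_0\in\Z$. These points lie on a line, and they are distinct because $b_j$ has order at least $\sqrt n$.
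\end{proof}

\section{Perturbing the walk}\label{section:perturb}

We say that a set $F$ {\it splits} a set $\Sigma$ if $\Sigma$ meets both $F$ and its complement. We need two more known results.

\begin{theorem}[Chazelle-Welzl, \cite{CW}]\label{theorem:CW}
For every $r$ there is $\alpha>0$ with the following property. Let $\CF$ be a family of subsets of a finite set $B$, with VC dimension at most $r$. Then $B$ can be ordered so that each $F\in\CF$ splits $O_r(|B|^{1-\alpha})$ of the pairs of consecutive points.
\end{theorem}

\begin{theorem}[Schmidt, \cite{Sch}; see also \cite{AV}]\label{theorem:Schmidt}
The set of zeros in $\Z$ of a complex linear recurrence sequence of order at most $D$ is a union of $O_D(1)$ sets of the form $t_0+e\Z$, with $e\ge0$.
\end{theorem}

Assume that the $a_i$ have order at least $\sqrt n$, so that the points of a line are ordered by the exponent $t$. We call a family $\CF$ of subsets of $\Gamma$ {\it $r$-tame} if its VC dimension is at most $r$, and the indicator of each $F\in\CF$ changes value at most $r$ times along each line.

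\begin{lemma}\label{lemma:perturb}
Let $d,r\ge1$ and $M\ge2$ be fixed, and let $n$ be large. Assume that $a_1,\dots,a_n\in\GL_d(\C)$ have order at least $\sqrt n$, and that $\CF$ is $r$-tame. Then $\xi$ can be coupled with a random set $\Sigma\subset\Gamma$ so that $W\in\Sigma$, $|\Sigma|\in\{1,M\}$, and
$$\P(|\Sigma|=M)\gg1,\qquad\P(F\mbox{ splits }\Sigma)\ll n^{-1/2}\quad\mbox{for all }F\in\CF.$$
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $W$. Take $c$ from Theorem \ref{theorem:inverse} with $A=\max\{1,1/\alpha\}$. Call a non-empty collection of disjoint $M$-sets {\it good} if each $F\in\CF$ splits at most a proportion $C/\sqrt n$ of them, where $C$ is a large constant.

Every finite $B\subset\Gamma$ with $\mu(B)\ge1-c$ contains a good collection. Indeed, if $|B|>n^A$, we order $B$ as in Theorem \ref{theorem:CW}. If $|B|\le n^A$, we take $c\sqrt n$ or more points of $B$ on a line, in their natural order. In both cases we cut the list into consecutive $M$-sets and discard the remainder.

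Start with $\mu'=\mu$. As long as $\mu'$ has mass at least $1-c$, choose a good collection in its support. Subtract from $\mu'$ the largest multiple of the uniform measure on the union of this collection that keeps $\mu'$ non-negative. The support shrinks each time, so the process ends, and the subtracted masses add up to more than $c$.

Now choose a collection with probability equal to the mass subtracted for it, let $\Sigma$ be a uniform member of it, and pick a uniform point of $\Sigma$. With the remaining probability, pick a point according to the final $\mu'$, and let $\Sigma$ consist of this point. The chosen point has law $\mu$, so we may identify it with $W$.
\end{proof}

\section{The Erd\H{o}s-Littlewood-Offord bound for sets without arcs}\label{section:arc}

\begin{lemma}\label{lemma:grid}
Fix $d,r,D$ and $M\ge2$. Assume that $a_1,\dots,a_n\in\GL_d(\R)$ have order at least $\sqrt n$. Assume also that the translates of $S\subset\GL_d(\R)$ cut out an $r$-tame family on $\Gamma$, and that $S$ contains no product $A_1\cdots A_D$ of $M$-sets. Then $\P(W\in S')\ll n^{-1/2}$ for every translate $S'$ of $S$.
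\end{lemma}

\begin{proof}
Let $n$ be large. Take consecutive intervals of lengths $n_j=\lfloor n/(2j^2)\rfloor$ for $1\le j\le l:=\lfloor n^{1/4}\rfloor$. We freeze the remaining factors and absorb them into $S'$. Let $W_j$ be the product over the $j$-th interval. Lemma \ref{lemma:perturb} gives independent sets $\Sigma_j\ni W_j$. Call $j$ a {\it success} if $|\Sigma_j|=M$. The probability of fewer than $D$ successes before $j$ is $O(e^{-cj})$, for some constant $c>0$.

Assume that $W_1\cdots W_l\in S'$ and that there are at least $D$ successes. Then there is a first $j$ such that
$$\Sigma_1\cdots\Sigma_jW_{j+1}\cdots W_l\not\subset S',$$
and fewer than $D$ successes precede it. Put $y=W_{j+1}\cdots W_l$. The set $\Sigma_j$ is split by $x^{-1}S'y^{-1}$ for some $x\in\Sigma_1\cdots\Sigma_{j-1}$. There are at most $M^D$ such translates, and they are independent of $\Sigma_j$. Therefore
$$\P(W_1\cdots W_l\in S')\ll e^{-cl}+\sum_{j\le l}e^{-cj}n_j^{-1/2}\ll n^{-1/2}.\qedhere$$
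\end{proof}

We linearize polynomials as follows, over $\mathbf K=\R$ or $\C$. Let $\GL_d(\mathbf K)$ act trivially on $\mathbf K$ and by left multiplication on the space $M_d(\mathbf K)$ of matrices. Put
\begin{equation}\label{eqn:linear}
E=(\mathbf K\oplus M_d(\mathbf K))^{\otimes k},\qquad v=(1,I_d)^{\otimes k},\qquad D=\dim E.
\end{equation}
Every polynomial in $g$ of degree at most $k$ is a linear function of $gv$. So a common zero set of such polynomials has the form $\{g:gv\in U\}$ for a subspace $U\subset E$.

\begin{proof}[Proof of Theorem \ref{theorem:arc}]
(i) By freezing factors we may assume that $n\le s^2$. By the union bound we may assume that $S=\{p=0\}\cap O$, where $p$ is a polynomial of degree at most $k=O(1)$, and $O$ is defined by $O(1)$ strict inequalities of bounded degree. Write $\{p=0\}=\{g:gv\in U\}$.

We claim that there is $M=O(1)$ with the following property. If $w\in S$ and $E'\subset U$ is a subspace containing $wv$, then the stabilizer $H$ of $E'$ in $\GL_d(\R)$ has fewer than $M$ elements. Indeed, $Hw\subset\{p=0\}$ and $O$ is open. If the Lie group $H$ had positive dimension, then $S$ would contain an exponential arc through $w$. So $H$ is discrete. It is defined in $\GL_d(\R)$ by equations of degree at most $k$, and the Milnor-Thom bound on the number of components proves the claim.

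Suppose that $A_1\cdots A_D\subset S$ with $|A_j|=M$. We can rewrite this product as $A_1'\cdots A_D'w$, where the $A_j'$ are $M$-sets containing $1$. Fact \ref{fact:escape}(ii), applied to $wv$, then contradicts the claim.

Next let $x,h\in\GL_d(\R)$. The sequence $p(xh^t)$ satisfies a recurrence of order at most $D$. By Theorem \ref{theorem:Schmidt}, its zeros form $O(1)$ progressions. Consider one that yields a point of $S$, and write it as $t_0+e\Z$ with $w=xh^{t_0}\in S$. The corresponding points form the set $\langle g\rangle w$, where $g=xh^ex^{-1}$. The span of $\langle g\rangle wv$ lies in $U$ and is invariant under $g$, so $g$ has order less than $M$. Thus $S$ meets every coset of a cyclic group in $O(1)$ points, and so does every translate of $S$.

The translates of $S$ have bounded VC dimension \cite[Chapter 5]{vdD}. Hence they form an $O(1)$-tame family, and Lemma \ref{lemma:grid} applies.

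(ii) Here the $a_i$ have infinite order. By \cite[Theorem B]{Sp}, there is $M$ such that $S$ contains no product of $\dim S+1$ sets of size $M$. The translates of $S$ form a definable family, so they have finite VC dimension \cite[Chapter 5]{vdD}. The structure remains o-minimal when the real exponential function is added \cite{Spe}. By the Jordan form, the map $(h,t)\mapsto h^t$ is then definable, for $t\in\R$ and $h$ with positive eigenvalues. So for such $h$, the sets $\{t:xh^ty\in S\}$ are unions of $O_S(1)$ points and intervals. The generator of every line has positive eigenvalues, and Lemma \ref{lemma:grid} applies again.
\end{proof}

\section{Proof of Theorem \ref{theorem:variety}}\label{section:variety}

Let $E,v,D$ be as in \eqref{eqn:linear} with $\mathbf K=\C$, and write $Z=\{\xi:Wv\in U\}$. The eigenvalues of $a_i$ on $E$, and on tensor and exterior powers of $E$, are products of its eigenvalues on $\C^d$. So $a_i$ is $s$-neat on all of these spaces.

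We will read the factors from right to left, and keep track of a subspace that contains the current vector. Given $a_1,\dots,a_l$ and a subspace $F\subset E$, call $i\le l$ {\it relevant} if $a_i$ moves the subspace $W_{(i,l]}F$ for at least one $\xi$. Deleting the irrelevant factors does not change any of the subspaces $W_{(i,l]}F$. The next lemma shows that, when there are many relevant factors, we can enlarge the subspace at little cost.

\begin{lemma}\label{lemma:round}
Let $m$ be large in terms of $D$. Assume that $a_1,\dots,a_m\in\GL(E)$ are $\sqrt m$-neat, and that all $m$ indices are relevant for $F$. Put $W=W_{[1,m]}$. Then $\xi$ can be coupled with a random subspace $F^+\supset WF$ so that $\P(F^+\ne WF)\gg1$, and for every subspace $U$,
$$\P(WF\subset U,\ F^+\not\subset U)\ll m^{-1/2}.$$
\end{lemma}

\begin{proof}
Let $E_1=\bigwedge^{\dim F}E$, $E_2=E_1\otimes E_1$ and $L=\dim E_2$. A matrix $h$ fixes the subspace with Pl\"ucker vector $y\in E_1$ if and only if $hy\wedge y=0$ in $\bigwedge^2E_1$. This is a linear condition on $y\otimes y\in E_2$.

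{\it Choosing an interval.} There is an interval $I$ of length $\gg m$, made of $L+1$ equal parts $I_0<\dots<I_L$, such that the $a_i$ in each part generate the same unital subalgebra of $\End E_2$ as those in $I$. Indeed, start with an interval whose length is a multiple of $(L+1)^{L^2}$. If some part generates a smaller algebra, we pass to that part. This happens fewer than $L^2$ times.

Let $\Gamma_I=\langle a_i:i\in I\rangle$, and write $W=W'YMW''$, where $Y=W_{I_0}$ and $M=W_{I\setminus I_0}$. Let $\omega$ be a Pl\"ucker vector of $W''F$, and let $E_0\subset E_1$ be the span of $\Gamma_I\omega$. This space depends only on $W''$.

By Fact \ref{fact:escape}(i) in $E_2$, each $a_i$ with $i\in I_0$ moves $W_{(i,m]}F$ with probability at least $2^{-L}$. When it does, $a_i$ is not scalar on $E_0$. So with probability $\gg1$, the set $I'$ of those $i\in I_0$ for which $a_i$ is not scalar on $E_0$ has size at least $2^{-L-1}|I_0|\gg m$. If this fails, put $F^+=WF$. From now on we condition on a value of $W''$ for which it holds.

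{\it Perturbing $Y$.} Let a bar denote the image in $\mathrm{PGL}(E_0)\subset\GL(\End E_0)$. Then $\bar Y=\prod_{i\in I'}\bar a_i^{\xi_i}$, and by Fact \ref{fact:power} these $\bar a_i$ have order at least $\sqrt m$. Consider the family of all sets
$$\{\bar g:gy\in U_1\},\qquad y\in E_0,\quad U_1\mbox{ a subspace of }E_1.$$
We check that it is $O(1)$-tame for this walk. A shattered set is linearly independent in $\End E_0$, so the VC dimension is bounded.

Let $\{\bar x\bar h^t\}$ be a line which is not contained in one of these sets. Its points in that set are zeros of a non-zero sequence $\lambda(h^ty)$, where $\lambda$ is a linear form. If $\bar h$ is unipotent, then $h$ has only one eigenvalue on $E_0$, and we are counting the zeros of a polynomial of bounded degree. Otherwise $\bar h$ is conjugate to some $\bar a_i$. By Fact \ref{fact:power}, the sequence cannot vanish on a progression $t_0+e\Z$ with $1\le e<\sqrt m$. By Theorem \ref{theorem:Schmidt}, it has $O(1)$ zeros in $[0,\sqrt m)$. This proves tameness.

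Apply Lemma \ref{lemma:perturb} with sets of size two, using extra randomness that is independent of $W'$ and $M$. If $|\Sigma|=2$, choose $Y^+\in\Gamma_I$ with $\Sigma=\{\bar Y,\bar Y^+\}$. Otherwise put $Y^+=Y$. Define
$$F^+:=WF+W'Y^+MW''F.$$
For $g\in\Gamma_I$, we have $W'gMW''F\subset U$ if and only if $gM\omega\in W'^{-1}\bigwedge^{\dim F}U$. Given $W'$ and $M$, this condition defines a member of our family. If $WF\subset U$ and $F^+\not\subset U$, then this member splits $\Sigma$. The upper bound follows.

{\it The subspace grows.} With probability $\gg1$, the element $h=Y^{-1}Y^+$ is not scalar on $E_0$. Condition on such an $h$, which is independent of $M$. It suffices to show that with probability $\gg1$, the vector $M\omega$ is not an eigenvector of $h$.

Let $\mathcal C$ be the algebra of those endomorphisms of $E_0$ for which every vector of $\Gamma_I\omega$ is an eigenvector. It is simultaneously diagonalizable and normalized by $\Gamma_I$, so $\Gamma_I$ permutes its joint eigenspaces. For $i\in I$ and $e=(\dim E_0)!$, the matrix $a_i^e$ preserves each of them. As $e<\sqrt m$, Fact \ref{fact:power} shows that $a_i$ does too. The joint eigenspace containing $\omega$ is therefore all of $E_0$, and $\mathcal C$ consists of scalars. Hence some vector of $\Gamma_I\omega$ is not an eigenvector of $h$.

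Apply Fact \ref{fact:escape}(ii) in $E_2$ to the sets of values of $W_{I_1},\dots,W_{I_L}$. By the choice of $I$, the span of the possible values of $M(\omega\otimes\omega)$ contains $\Gamma_I(\omega\otimes\omega)$. So $hM\omega\wedge M\omega\ne0$ with positive probability. By Fact \ref{fact:escape}(i), this probability is at least $2^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:variety}]
We may assume that $m$ is large. We describe a randomized procedure that reads at most $m$ bits of $\xi$. Its state is a pair $(l,F)$, which is initially $(n,\C v)$. At every stage, no bit in $[1,l]$ has been read, and $W_{(l,n]}v\in F$ for every $\xi$ that agrees with the bits read so far.

In round $j$, where $1\le j\le m^{1/4}$, put $m_j=\lfloor m/(2j^2)\rfloor$ and consider the indices $i\le l$ that are relevant for $F$.
\begin{itemize}
\item If there are at most $m_j$ of them, read their bits. This determines $W_{[1,l]}F$. Accept if this space lies in $U$, reject otherwise, and stop.
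\item Otherwise, read the bits of the last $m_j$ of them, and let $l'+1$ be the smallest index read. This determines $W_{(l',l]}F$. Take $F^+\supset W_{(l',l]}F$ from Lemma \ref{lemma:round}, applied to these $m_j$ factors, and pass to the state $(l',F^+)$.
\end{itemize}
If the rounds run out, reject. Lemma \ref{lemma:round} is applicable because $m_j$ is large and $m_j\le s^2$. At most $\sum m_j\le m$ bits are read, and every accepted $\xi$ lies in $Z$.

Given the past, a round of the second kind increases $\dim F$ with probability $\gg1$. Since $\dim F\le D$, round $j$ is reached with probability $O(e^{-cj})$, for some constant $c>0$. Suppose that $\xi\in Z$ is rejected. Then either the rounds have run out, or in some round $j$ we had
$$W_{[1,l]}F\subset U\quad\mbox{and}\quad W_{[1,l']}F^+\not\subset U.$$
Condition on the past and on $W_{[1,l']}$, and use Lemma \ref{lemma:round} with the subspace $W_{[1,l']}^{-1}U$. The displayed event then has probability $O(m_j^{-1/2})$. Hence
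$$\P(\xi\in Z\mbox{ and $\xi$ is rejected})\ll e^{-cm^{1/4}}+\sum_je^{-cj}m_j^{-1/2}\ll m^{-1/2}.$$
Finally, fix the auxiliary randomness so that this bound still holds. The procedure becomes a decision tree of depth at most $m$, and we let $Z'$ be the union of its accepting leaves.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:variety}]
For (i), apply Theorem \ref{theorem:variety} with $\min\{m,\lfloor s^2\rfloor\}$ in place of $m$. The set $Z'$ must be empty.

For (ii), a point in a subcube of $Z$ of codimension at most $m$ has at most $m$ neighbours outside $Z$. So the points of $Z$ with more than $m$ such neighbours have density $O(m^{-1/2})$ in the cube. Summing over $m<n$ gives the bound.

For (iii), we may assume that $m$ is large and that the intervals partition $[1,n]$. Suppose that $Z$ contains a subcube of codimension less than $\lfloor m/D\rfloor$. This subcube leaves $D$ consecutive intervals entirely free. Let $J$ be their union, and fix all the other bits. We obtain $x,y\in\mathbf G$ such that $W_Jyv\in x^{-1}U$ for all values of $W_J$. By Fact \ref{fact:escape}(ii) and Zariski density, $x^{-1}U$ has a $\mathbf G$-invariant subspace containing $yv$. Thus $\mathbf G=x\mathbf Gy\subset V$, a contradiction. So (i) applies with $\lfloor m/D\rfloor-1$ in place of $m$.
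\end{proof}

\end{document}
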